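# A Converse Theorem for Coordinate Ascent on Nondifferentiable Concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block coordinate ascent is known to maximize, over a product of compact convex sets, a differentiable concave function plus a separable concave one. We prove a converse. Let Φ be Lipschitz continuous and strictly concave on such a product. Then coordinate ascent maximizes every linear perturbation of Φ, from every starting point, if and only if Φ arises from a function of this form by maximizing out auxiliary variables, each belonging to a single block. The auxiliary variables can be taken to be probability measures. Finitely many real variables suffice when Φ is piecewise quadratic on a product of polytopes. If Φ is only concave, the same equivalence holds with a quadratic term subtracted from Φ. Two examples show that neither this term nor the infinite dimensions can be avoided in general. The proof rests on an exact formula for the worst case progress of one iteration.

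KEY WORDS: coordinate ascent, nondifferentiable optimization, separable structure, extended formulations

## 1. Introduction

Consider the concave program

$$\text{Maximize}\quad \Phi(p_1,\ldots,p_K)+\langle b,p\rangle\qquad\text{subject to}\quad p_k\in P_k,\ \ k=1,\ldots,K.$$

The standard example is the dual of a convex program with constraints $Ex=b$, where the cost and the matrix $E$ determine $\Phi$. Coordinate ascent maximizes over one block $p_k$ at a time. If $\Phi$ has kinks, it can stop at a point that is optimal in each block but not optimal. Tseng [14], building on Auslender [1] and Han [8], showed that the method works, under mild further assumptions, when

$$\Phi(p)=\phi(p)+\sum_{k=1}^K\phi_k(p_k),\tag{1.1}$$

where $\phi$ is differentiable and all terms are concave. He also showed that Han's projection algorithm, the method of multipliers and proximal minimization are instances of this one scheme. The structure (1.1), an early form of which is due to Warga [16], has since become the usual hypothesis for nondifferentiable coordinate methods [11, 12, 15].

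Is (1.1) the only reason why coordinate ascent works? For special data the method can succeed for other reasons (see [6] for a class of linear programs), so we ask that it succeed for every $b$. Even then (1.1) need not hold literally. The function $-(|p_1|+|p_2|)^2$ is not of this form, since the size of its kink along $p_1=0$ varies with $p_2$. It is, however, the maximum of $-(y_1+y_2)^2$ subject to $y_k\ge|p_k|$, and this has the form (1.1) in the enlarged blocks $(p_k,y_k)$. We call such a representation a *lift*.

In this paper we show that lifts account for everything. For a Lipschitz continuous, strictly concave $\Phi$ on a product of compact convex sets, *coordinate ascent works for every $b$ and every starting point if and only if $\Phi$ has a lift*. The lift may be infinite dimensional. It can be chosen so that each run of the method on $\Phi$ is a run on the lift, and so that its separable part does not depend on $\Phi$. Without strict concavity, the statement holds for $\Phi-\varepsilon\|p\|^2$ with any $\varepsilon>0$.

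The closest earlier results are those of Tseng [15] and of Razaviyayn, Hong and Luo [11]. They prove convergence under a pointwise condition on directional derivatives, called regularity, and observe that (1.1) implies it. That condition restates the absence of bad stopping points, and it does not say which functions satisfy it. We know of no earlier result that deduces the structure (1.1) from the success of the method.

We proceed as follows. In §2 we compute the worst case progress of one iteration and derive convergence estimates. In §3 we prove the converse theorem. In §4 we treat piecewise quadratic functions, in §5 we show that the theorem is sharp, and in §6 we apply it to dual problems.

For $p=(p_1,\ldots,p_K)$, we write $(u_k,p_{-k})$ for the vector obtained by replacing $p_k$ with $u_k$. A function is *separable* if it is a sum of functions of one block each. We denote by $\Phi'(p;d)$ the one-sided directional derivative and by $\delta_u$ the unit mass at $u$. Standard facts of convex analysis can be found in [13].

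## 2. Coordinate Ascent under Perturbations

Let $P=P_1\times\cdots\times P_K$. The following assumption is in force in §2 to §5.

**Assumption A:** Each $P_k\subset\Re^{n_k}$ is nonempty, compact and convex, and $\Phi:P\to\Re$ is concave and Lipschitz continuous.

[Equivalently, $\Phi$ is the restriction to $P$ of a real valued concave function on the whole space. Supergradients will refer to such an extension.]

A *perturbation* is a function $\psi(p)=\sum_k\psi_k(p_k)$, where each $\psi_k:P_k\to[-\infty,+\infty)$ is concave, upper semicontinuous and somewhere finite. Linear functions are the main case. We consider the block coordinate relaxation (BCR) algorithm of [14].

**The BCR Algorithm.** Start from a point $p^0\in P$ where $\psi$ is finite. Given $p^r$, select an index $s$ and obtain $p^{r+1}$ by replacing $p^r_s$ with any maximizer of $(\Phi+\psi)(\cdot,p^r_{-s})$ over $P_s$.

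**Fair Rule:** Every index is selected infinitely often.

**Random Rule:** The indices are independent and uniformly distributed.

For $I\subset\{1,\ldots,K\}$, let $\Delta_I(p)$ be the increase in $\Phi+\psi$ obtained by maximizing jointly over the blocks in $I$, starting from $p$. We write $\Delta_k(p)$ when $I=\{k\}$, and $\Delta(p)$ when $I$ contains all indices. Thus $\Delta(p)$ is the optimality gap. We call $p$ a *coordinatewise maximum* if $\Delta_k(p)=0$ for all $k$.

For $p,u\in P$ and $\theta\in(0,1]$, let

$$Q_k^\theta(p;u_k)=\frac{\Phi(p_k+\theta(u_k-p_k),\,p_{-k})-\Phi(p)}{\theta}.$$

This quotient is concave in $u_k$. As $\theta\downarrow0$ it increases to the partial directional derivative, which we denote by $D_k(p;u_k)$. Our main tool is the modulus

$$\omega(\theta)=\max_{p,u\in P}\Big\{\Phi(u)-\Phi(p)-\sum_kQ_k^\theta(p;u_k)\Big\}.\tag{2.1}$$

It is nonnegative and nondecreasing in $\theta$. The expression in braces does not change when a linear function is added to $\Phi$.

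**Proposition 1**

(a) For every perturbation $\psi$, every $p$ where $\psi$ is finite, every $I$ and every $\theta\in(0,1]$,

$$\Delta_I(p)\le\frac1\theta\sum_{k\in I}\Delta_k(p)+\omega(\theta).\tag{2.2}$$

(b) For each $\theta$, equality holds in (2.2) with $I=\{1,\ldots,K\}$, for some $p$ and some linear $\psi$.

(c) We have

$$\omega(0+)=\max_{p,u\in P}\Big\{\Phi(u)-\Phi(p)-\sum_kD_k(p;u_k)\Big\},\tag{2.3}$$

and some linear perturbation has a coordinatewise maximum with gap $\omega(0+)$.

Proof: (a) Let $u$ be obtained from $p$ by maximizing over the blocks in $I$. For $k\in I$, move $p_k$ a fraction $\theta$ of the way to $u_k$. Since $\psi_k$ is concave, this gives

$$\Delta_k(p)/\theta\ge Q_k^\theta(p;u_k)+\psi_k(u_k)-\psi_k(p_k).$$

The right hand side is zero for $k\notin I$. Summing over $k\in I$ and using (2.1) yields (2.2).

(b) Let $(p,u)$ attain the maximum in (2.1). Let $-b_k$ be a supergradient of $\Phi(\cdot,p_{-k})$ at $p_k+\theta(u_k-p_k)$, and let $\psi=\langle b,\cdot\rangle$. That point then maximizes $\Phi+\psi$ in block $k$, so

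$$\Delta_k(p)/\theta=Q_k^\theta(p;u_k)+\langle b_k,u_k-p_k\rangle.$$

Since $\Delta(p)\ge\Phi(u)-\Phi(p)+\langle b,u-p\rangle$, the inequality opposite to (2.2) follows.

(c) The left hand side of (2.3) is at least the right hand side, because $Q_k^\theta\le D_k$. The pairs $(p,u)$ at which the expression in (2.1) is at least $\omega(0+)$ form a nonempty compact set, which shrinks as $\theta\downarrow0$. A pair $(p,u)$ common to all these sets proves (2.3).

For this pair, choose a supergradient $-b_k$ of $\Phi(\cdot,p_{-k})$ at $p_k$ such that $\langle-b_k,u_k-p_k\rangle=D_k(p;u_k)$. Then $p$ is a coordinatewise maximum of $\Phi+\langle b,\cdot\rangle$. Comparison with $u$ shows that its gap is at least $\omega(0+)$, and (2.2) shows that it is no larger. Q.E.D.

Proposition 1 gives convergence estimates that are uniform in the perturbation. A *sweep* is a sequence of consecutive iterations in which every index is selected at least once.

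**Proposition 2**

(a) Under the Random rule, $\mathrm E\,\Delta(p^r)\le\omega(\theta)+(1-\theta/K)^r\Delta(p^0)$ for all $\theta\in(0,1]$.

(b) One random iteration multiplies the expected gap by at most $1-\theta/K$, for all linear $\psi$ and all starting points, if and only if $\omega(\theta)=0$.

(c) If $\omega(0+)=0$, then there are numbers $\epsilon_N\to0$, depending only on $\Phi$ and $P$, such that the gap after any $N+1$ sweeps is at most $\epsilon_N$.

Proof: The expected gap after one random iteration from $p$ is $\Delta(p)-\frac1K\sum_k\Delta_k(p)$. By (2.2), this is at most $(1-\theta/K)\Delta(p)+\theta\omega(\theta)/K$. This proves (a) and, together with Proposition 1 (b), it proves (b).

For (c), let $\Omega(t)=\inf_{\theta\in(0,1]}\{t/\theta+\omega(\theta)\}$. This function is nondecreasing and tends to $0$ with $t$. Define

$$e_0(\gamma)=0,\qquad e_{j+1}(\gamma)=\Omega(Ke_j(\gamma)+\gamma).$$

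Then $e_K(\gamma)\to0$ as $\gamma\downarrow0$.

Consider a sweep that increases the objective by at most $\gamma$, and let $I$ be the set of indices selected so far in it. We claim that $\Delta_I\le e_{|I|}(\gamma)$ at the current point. This is trivial when $I$ is empty, and an iteration with $s\in I$ does not increase $\Delta_I$. If $s\notin I$ is selected at $p$, then $\Delta_s(p)\le\gamma$, and $\Delta_k(p)\le\Delta_I(p)$ for $k\in I$. Hence (2.2) gives $\Delta_{I\cup\{s\}}(p)\le e_{|I|+1}(\gamma)$, and the iteration preserves this bound. The claim follows, so the sweep ends with a gap of at most $e_K(\gamma)$.

Let $c=\max\Phi-\min\Phi$. Once block $k$ has been updated, $\psi_k(p_k)\ge\max\psi_k-c$. The gap after the first sweep is therefore at most $(K+1)c$. One of the next $N$ sweeps gains at most $(K+1)c/N$, so we can take $\epsilon_N=e_K((K+1)c/N)$. Q.E.D.

The modulus $\omega$ is subadditive in $\Phi$. Part (b) thus has an unexpected consequence: if two functions each admit a given contraction factor under all linear perturbations, then so does their sum. If $\Phi$ and $P$ are semialgebraic, then so is $\omega$, and $\omega(0+)=0$ forces $\omega(\theta)=O(\theta^\alpha)$ for some $\alpha>0$ [4]. In that case $\epsilon_N$ decays like a power of $N$.

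[For (1.1), with block gradients of $\phi$ having Lipschitz constants $L_k$, one has $\omega(\theta)\le\frac\theta2\sum_kL_k\,\mathrm{diam}(P_k)^2$. Then (2.2) is the kind of estimate used in [9, 12]. The device of enlarging $I$ one index at a time is adapted from [7, 15]. Our statements concern objective values, since the iterates need not converge even for smooth $\Phi$ [5].]

## 3. The Separable Structure is Necessary

A *lift* of $\Phi$ consists of normed spaces $Y_1,\ldots,Y_K$, a concave Fréchet differentiable function $\phi$ on $\prod_k(\Re^{n_k}\times Y_k)$, and concave functions $\phi_k:\Re^{n_k}\times Y_k\to[-\infty,+\infty)$, such that

$$\Phi(p)=\max_{y}\Big\{\phi(p,y)+\sum_k\phi_k(p_k,y_k)\Big\},\qquad\forall\,p\in P,\tag{3.1}$$

with the maximum attained. The lift is *finite dimensional* if all the $Y_k$ are.

One kind of lift will suffice. Let $Y_k$ be the space of finite signed Borel measures on $P_k$, with the total variation norm. A *smooth mixed extension* of $\Phi$ is a concave, continuously Fréchet differentiable function $\phi$ on $\prod_kY_k$ such that

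$$\phi(\mu_1,\ldots,\mu_K)\le\Phi(p)=\phi(\delta_{p_1},\ldots,\delta_{p_K})\tag{3.2}$$

whenever each $\mu_k$ is a probability measure with mean $p_k$. It gives a lift: let $\phi_k(p_k,\mu_k)$ be $0$ if $\mu_k$ is a probability measure with mean $p_k$, and $-\infty$ otherwise.

By (3.2), if $u_k$ maximizes $\Phi(\cdot,p_{-k})$, then $\delta_{u_k}$ maximizes $\phi$ over all probability measures $\mu_k$ when the other measures are held at $\delta_{p_j}$. The same holds with a perturbation, evaluated at the means. Hence every run of the BCR algorithm on $\Phi$ is a run on this lift.

[Two extensions satisfying (3.2) always exist. The value of $\Phi$ at the means is concave, and the integral of $\Phi$ against $\mu_1\otimes\cdots\otimes\mu_K$ is smooth. The issue is to have both properties at once.]

The following is our main result.

**Proposition 3** Under Assumption A, the following are equivalent:

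(a) For every $b$, each coordinatewise maximum of $\Phi+\langle b,\cdot\rangle$ on $P$ is a maximum.

(b) For every perturbation, the gap tends to zero along every run of the BCR algorithm under the Fair rule.

(c) $\Phi'(p;u-p)=\sum_kD_k(p;u_k)$ for all $p,u\in P$.

(d) There are continuous functions $m_k:P\times P_k\to\Re$, concave in the second argument, such that $m_k(p;p_k)=0$ and

$$\Phi(u)\le\Phi(p)+\sum_km_k(p;u_k),\qquad\forall\,p,u\in P.\tag{3.3}$$

(e) $\Phi-\varepsilon\|\cdot\|^2$ has a lift for some $\varepsilon\ge0$.

(f) $\Phi-\varepsilon\|\cdot\|^2$ has a smooth mixed extension for every $\varepsilon>0$, and also for $\varepsilon=0$ if $\Phi$ is strictly concave.

Condition (c) is the regularity of [15], required of all linear perturbations, and its equivalence with (a) is elementary. The new content lies in (d) to (f). A real valued concave function is differentiable exactly when it has supporting affine functions that vary continuously with the point of contact. Condition (d) says that coordinate ascent works exactly when the same is true with "separable" in place of "affine".

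We use three lemmas. The first extracts information from an arbitrary lift. Given a lift, choose for each $p$ a maximizer $y(p)$ in (3.1). Put $\xi_k(p)=(p_k,y_k(p))$ and $w(p)=\nabla\phi(\xi(p))$, and let

$$B_k(p,u)=\phi_k(\xi_k(u))-\phi_k(\xi_k(p))+\langle w_k(p),\,\xi_k(u)-\xi_k(p)\rangle.\tag{3.4}$$

**Lemma 1** For all $p,u\in P$,

$$B_k(p,u)\le D_k(p;u_k),\qquad\Phi(u)-\Phi(p)\le\sum_kB_k(p,u).\tag{3.5}$$

If the second inequality holds with equality, then $w(p)=w(u)$.

Proof: Starting from $\xi(p)$, move block $k$ a fraction $\theta$ of the way to $\xi_k(u)$. The lifted objective becomes at least $\Phi(p)+\theta B_k(p,u)+o(\theta)$. By (3.1), it is at most $\Phi(p)+\theta Q_k^\theta(p;u_k)$. This gives the first inequality.

The second is the gradient inequality for $\phi$ at $\xi(p)$. If it is tight, then $\xi(u)$ maximizes $\phi-\langle w(p),\cdot\rangle$, so $w(u)=w(p)$. Q.E.D.

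The second lemma turns the modulus of §2 into separable supporting functions.

**Lemma 2** If $\omega(0+)=0$, then the functions

$$m_k(p;u_k)=\inf_{0<\theta\le1}\{Q_k^\theta(p;u_k)+\omega(\theta)+\theta\}\tag{3.6}$$

satisfy condition (d). If $\Phi$ is also strictly concave, then (3.3) is strict for $u\ne p$.

Proof: An infimum of concave functions is concave, and $m_k(p;p_k)=\omega(0+)=0$.

For $\tau>0$, restrict the infimum in (3.6) to $\theta\in[\tau,1]$. The result is continuous, since these quotients have a common Lipschitz constant. It exceeds $m_k$ by at most $\omega(\tau)+\tau$, since $Q_k^\theta\ge Q_k^\tau$ for $\theta<\tau$. Thus $m_k$ is a uniform limit of continuous functions.

Now take any $\theta_1,\ldots,\theta_K$ in $(0,1]$ and let $\theta$ be the largest of them. Then

$$\sum_k\{Q_k^{\theta_k}(p;u_k)+\omega(\theta_k)+\theta_k\}\ \ge\ \sum_kQ_k^\theta(p;u_k)+\omega(\theta)+\theta.$$

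Call the right hand side $S(\theta)$, so that $\sum_km_k(p;u_k)\ge\inf_\theta S(\theta)$. By (2.1), $S(\theta)\ge\Phi(u)-\Phi(p)+\theta$, which proves (3.3).

Suppose that $\Phi$ is strictly concave and $u\ne p$. Applying (2.3) to $p$ and $(p+u)/2$ gives

$$S(0+)=\sum_kD_k(p;u_k)\ge2\big[\Phi((p+u)/2)-\Phi(p)\big]>\Phi(u)-\Phi(p).$$

Together with the previous bound on $S(\theta)$, this shows that $\inf_\theta S(\theta)>\Phi(u)-\Phi(p)$. Q.E.D.

The third lemma smooths a lower envelope of affine functions while keeping prescribed values.

**Lemma 3** Let $Y$ be a Banach space. For $p\in P$, let $\ell_p(y)=c(p)+\langle a(p),y\rangle$, where $c:P\to\Re$ and $a:P\to Y^*$ are norm continuous. Let $\iota:P\to Y$ be a map such that

$$\Gamma(u,p)=\ell_p(\iota(u))-\Phi(u)$$

is continuous on $P\times P$, zero for $u=p$ and positive for $u\ne p$. Then there is a concave, continuously Fréchet differentiable $\phi:Y\to\Re$ such that $\phi\le\ell_p$ for all $p$ and $\phi\circ\iota=\Phi$.

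Lemma 3 is related to the extension theorems of Azagra and Mudarra [2] for convex functions on $\Re^n$. We give a direct proof in Appendix A.

Proof of Proposition 3: By Proposition 1 (c), (a) implies $\omega(0+)=0$. By Proposition 2 (c), $\omega(0+)=0$ implies (b). Finally (b) implies (a), since a run may remain at a coordinatewise maximum forever.

If (c) holds, then $\omega(0+)=0$ by (2.3) and concavity. Conversely, suppose that $\omega(0+)=0$. Apply (2.3) to $p$ and $p+t(u-p)$, and let $t\downarrow0$. This gives $\Phi'(p;u-p)\le\sum_kD_k(p;u_k)$. The opposite inequality holds because $\Phi'(p;\cdot)$ is superadditive. So (a), (b) and (c) are all equivalent to $\omega(0+)=0$.

By Lemma 2, $\omega(0+)=0$ implies (d). Suppose that (d) holds, and let $p^\theta=(p_k+\theta(u_k-p_k),p_{-k})$. Using (3.3) at $p^\theta$, and then the concavity of $m_k(p^\theta;\cdot)$, we obtain

$$Q_k^\theta(p;u_k)\ge-m_k(p^\theta;p_k)/\theta\ge m_k(p^\theta;u_k)-m_k(p^\theta;p_k).$$

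Letting $\theta\downarrow0$ gives $D_k\ge m_k$. Then (3.3) and (2.3) yield $\omega(0+)=0$.

It remains to treat (e) and (f). Condition (c) is unaffected by the term $\varepsilon\|\cdot\|^2$. Clearly (f) implies (e), and (e) implies (c) by (3.5) and (2.3). To derive (f) from (c), it suffices to consider a strictly concave $\Phi$ and $\varepsilon=0$. With $m_k$ given by (3.6), let

$$\ell_p(\mu)=\Phi(p)+\sum_k\int m_k(p;u_k)\,d\mu_k(u_k),\qquad\iota(u)=(\delta_{u_1},\ldots,\delta_{u_K}).\tag{3.7}$$

The hypotheses of Lemma 3 hold, by Lemma 2 and the uniform continuity of the $m_k$. Let $\phi$ be the resulting function. If the $\mu_k$ are probability measures with means $p_k$, then Jensen's inequality gives $\phi(\mu)\le\ell_p(\mu)\le\Phi(p)$. Hence (3.2) holds. Q.E.D.

## 4. The Piecewise Quadratic Case

In this section each $P_k$ is a polytope. By passing to its affine hull, we can assume that it has nonempty interior. We call $\Phi$ *piecewise quadratic* if $P$ is a finite union of polytopes on each of which $\Phi$ is a polynomial of degree at most two.

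A *block hyperplane* is a hyperplane whose equation involves only one block. Finitely many block hyperplanes cut $P$ into closed full dimensional *cells*, each of which is a product of polytopes.

**Proposition 4** Let $\Phi$ be concave and piecewise quadratic.

(a) The conditions of Proposition 3 hold if and only if finitely many block hyperplanes cut $P$ into cells on each of which $\Phi$ is continuously differentiable.

(b) If $\Phi$ is piecewise linear, they hold if and only if $\Phi$ is separable.

(c) If $\Phi$ is strictly concave, they hold if and only if $\Phi$ has a finite dimensional lift. In that case there are finite sets $V_k\subset P_k$ and a concave, continuously differentiable $\phi$ on $\prod_k\Re^{V_k}$ such that

$$\Phi(p)=\max\{\phi(\mu)\mid\mu_k\text{ is a probability vector on }V_k\text{ with mean }p_k,\ \forall k\}.\tag{4.1}$$

Proof: (a) Suppose that such cells exist. Given $p$ and $u$, some cell contains $p+\theta(u-p)$ for all small $\theta\ge0$. Being a product, it also contains the points obtained by moving one block only. Hence Proposition 3 (c) holds.

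Conversely, cut $P$ by all the hyperplanes that bound the full dimensional pieces of $\Phi$. Consider a relative interior point $p$ of a facet shared by two of the resulting polytopes, and let $\nu$ be its normal. The two polynomials agree on the facet. So $\Phi'(p;d)$ is a linear function of $d$ minus $J|\langle\nu,d\rangle|$, for some $J\ge0$. Proposition 3 (c) requires

$$J|\langle\nu,d\rangle|=J\sum_k|\langle\nu_k,d_k\rangle|,\qquad\forall\,d.$$

Thus either $J=0$ or the facet lies in a block hyperplane. Keep only the block hyperplanes. Within each of their cells, the gradient is piecewise affine and has no jumps across facets. It therefore extends to a Lipschitz continuous function on the cell.

(b) Let $\mathcal L$ be the finite dimensional space of functions on $P$ that are affine on each closed cell. Let $m\in\mathcal L$, and let $u_k,u_k'$ lie in a common cell of $P_k$. The function $m(u_k',\cdot)-m(u_k,\cdot)$ is continuous and is constant on each cell of the other blocks, so it is constant. By subdividing segments, the same holds for all $u_k,u_k'\in P_k$. Hence every member of $\mathcal L$ is separable.

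A piecewise linear function that is continuously differentiable on each cell belongs to $\mathcal L$. This proves necessity, and sufficiency is clear.

(c) A lift implies the conditions of Proposition 3. For the converse we use the following lemma, which is proved in Appendix A.

**Lemma 4** Let $\Phi$ be strictly concave, piecewise quadratic, and continuously differentiable on each cell. Then there are $\varepsilon>0$ and a continuous map $p\mapsto m_p$ from $P$ to $\mathcal L$ such that

$$\Phi(u)+\varepsilon\|u-p\|^2\le m_p(u)\le\Phi(p)+\Phi'(p;u-p),\qquad\forall\,p,u\in P.$$

Since $m_p$ is separable, we can write $m_p(u)=\Phi(p)+\sum_km_k(p;u_k)$, where $m_k(p;p_k)=0$ and $m_k\le D_k$. Let $V_k$ be the set of vertices of the cells of $P_k$. Define $\ell_p$ on $\prod_k\Re^{V_k}$ by the formula in (3.7). Let $\iota_k(u_k)$ be a probability vector with mean $u_k$ that is supported on the vertices of one cell.

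Then $\ell_p(\iota(u))=m_p(u)$, so Lemma 3 applies. If the $\mu_k$ are probability vectors with means $p_k$, then Jensen's inequality for $D_k(p;\cdot)$ gives $\phi(\mu)\le\ell_p(\mu)\le\Phi(p)$. Equality holds at $\mu=\iota(p)$. This proves (4.1). Q.E.D.

## 5. The Converse is Sharp

We first show that the quadratic term in Proposition 3 cannot be omitted.

**Proposition 5** There is a concave piecewise quadratic function on $[-2,2]^2$, with two scalar blocks, that satisfies the conditions of Proposition 3 and has no lift of any dimension.

Proof: Let $h(t)=t^2/2$ for $0\le t\le1$ and $h(t)=t-1/2$ for $t\ge1$. Define

$$g(p)=\max\{|p_1+p_2|,\ |p_1-p_2|-1\},\qquad\Phi(p)=-h(g(p)).$$

Where $g=0$, the function $\Phi$ is differentiable. Where $g>0$, at most one of the pieces $\pm(p_1+p_2)$ and at most one of the pieces $\pm(p_1-p_2)-1$ is active. The gradients of two active pieces then differ in only one coordinate. Hence Proposition 3 (c) holds.

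Suppose that $\Phi$ has a lift, and let $S$ be the boundary of the square. On $S$ we have $g\ge3/2$, so $S$ is a closed chain of segments on each of which $\Phi$ is affine. For $p,u$ in one such segment, $\Phi(u)-\Phi(p)=\sum_kD_k(p;u_k)$. So the inequalities (3.5) are tight, and Lemma 1 shows that $w(p)$ equals a constant $w$ on $S$.

All the points $\xi(p)$ with $p\in S$ then maximize $\phi-\langle w,\cdot\rangle$. Hence on $S$ the function $\Phi$ is a constant plus $\beta_1+\beta_2$, where

$$\beta_k(p)=\phi_k(\xi_k(p))+\langle w_k,\xi_k(p)\rangle.$$

If $p,u\in S$ and $p_k=u_k$, then $\beta_k(u)-\beta_k(p)=B_k(p,u)\le0$ by (3.5). By symmetry, $\beta_k$ depends only on $p_k$. Thus $\Phi$ is separable on $S$. This contradicts

$$\Phi(2,2)+\Phi(-2,-2)-\Phi(2,-2)-\Phi(-2,2)=-2.$$

Q.E.D.

Next we show that infinite dimensions are needed. As in the work of Yannakakis [17] on extended linear programs, we bound the size of a lift from below by the rank of a matrix.

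**Proposition 6** There is a strongly concave, Lipschitz continuous function on $[-1,1]^4\times[-1,1]$, with two blocks, that satisfies the conditions of Proposition 3 and has no finite dimensional lift.

Proof: For any lift with $K=2$, (3.5) gives

$$\Phi(u)-\Phi(p)-D_1(p;u_1)\ \le\ B_2(p,u)\ \le\ D_2(p;u_2).\tag{5.1}$$

We construct $\Phi$ so that these bounds force $B_2$ to have arbitrarily large rank.

Fix $N\ge2$. The $N\times N$ matrix $(|i-j|)$ is nonsingular. [If $\sum_jc_j|t-j|$ vanishes at $t=1,\ldots,N$, then it vanishes on $[1,N]$. This forces first the interior $c_j$, and then $c_1$ and $c_N$, to be zero.] Choose $\eta_N\in(0,1)$ such that every matrix whose entries are within $\eta_N$ of $|i-j|$ is nonsingular. Put $\sigma=\eta_N/(2N)$.

Let $a(t)=(t,t^2,t^3,t^4)$ and $z^i=(a(i),i)$ for $i=1,\ldots,N$. For $j\ne i$, let $L_{ij}$ be the affine function on $\Re^4$ determined by

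$$L_{ij}(a(t))=\mathrm{sign}(j-i)\,(t-i)+2(t-i)^2(t-j)^2.$$

For integers $l$ we have $L_{ij}(a(l))\ge|l-i|$, with equality at $l=i$ and $l=j$. Hence the separable concave function

$$s_i(p)=\min_{j\ne i}L_{ij}(p_1)-(1-\sigma)|p_2-i|$$

is positively homogeneous about $z^i$ and satisfies $s_i(z^j)=\sigma|i-j|$. Let

$$F_N(p)=\min_\lambda\Big\{\sum_i\lambda_is_i(p)-\frac\sigma4\,(1-\|\lambda\|^2)\Big\},$$

where $\lambda$ ranges over the probability vectors in $\Re^N$.

The minimum is a concave, nondecreasing, differentiable and Lipschitz continuous function of $(s_1,\ldots,s_N)$. So $F_N$ is concave on $\Re^5$, has a Lipschitz constant $L_N$, and satisfies Proposition 3 (c) by the chain rule. Since $1-\|\lambda\|^2\le2(1-\lambda_i)$, we have $F_N=s_i$ wherever $s_j\ge s_i+\sigma/2$ for all $j\ne i$. This includes a neighborhood of $z^i$. Therefore, for the function $F_N$,

$$F_N(z^i)=0,\qquad D_1(z^i;z^j_1)=|i-j|,\qquad D_2(z^i;z^j_2)=-(1-\sigma)|i-j|.\tag{5.2}$$

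We now superpose scaled copies of these functions. Let $c_N$ be a point where $F_N$ is differentiable, and let $d_N=\max_{i,j}\|z^i-z^j\|$. Define

$$\Phi(p)=-\|p\|^2+\sum_{N\ge2}J_Nr_N\big[F_N(c_N+p/r_N)-F_N(c_N)\big].$$

The $N$th term has Lipschitz constant $J_NL_N$, vanishes at $0$, and is differentiable there. First choose the $J_N>0$ to decrease so fast that

$$\sum_{M>N}J_ML_M\le\frac{J_N\eta_N}{8d_N},\qquad\forall\,N\ge2.$$

Then choose the $r_N>0$ in turn. The sum of $-\|p\|^2$ and the terms before the $N$th is concave and has a gradient $v$ at $0$. So on some open ball about $0$ contained in $P$, it differs from $\langle v,\cdot\rangle$ by a function with Lipschitz constant at most $J_N\eta_N/(8d_N)$. Take $r_N$ so small that the points $p^i=r_N(z^i-c_N)$ lie in this ball.

The function $\Phi$ is strongly concave and Lipschitz continuous on $P$. It satisfies Proposition 3 (c), since summable Lipschitz constants allow directional derivatives to be taken term by term.

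Suppose that $\Phi$ has a lift with $\dim Y_2<\infty$, and fix $N$. On the above ball, $\Phi$ is the sum of its $N$th term, the function $\langle v,\cdot\rangle$, and a remainder with Lipschitz constant at most $J_N\eta_N/(4d_N)$. Apply (5.1) with $p=p^i$ and $u=p^j$. The remainder changes each bound by at most $J_Nr_N\eta_N/2$. So by (5.2), the numbers

$$\frac{v_2(p^j_2-p^i_2)-B_2(p^i,p^j)}{J_Nr_N}$$

are within $\eta_N$ of $|i-j|$, and they form a matrix of rank $N$.

By (3.4), this matrix is the sum of a function of $i$, a function of $j$, and a multiple of $\langle w_2(p^i),\xi_2(p^j)\rangle$. Its rank is therefore at most $\dim Y_2+3$. Since $N$ is arbitrary, this is a contradiction. Q.E.D.

We do not know whether an example of this kind exists in which all blocks are scalar.

## 6. Application to Dual Problems

Consider the convex program

$$\text{Minimize}\quad f(x)\qquad\text{subject to}\quad E_kx=b_k,\ \ k=1,\ldots,K,\tag{6.1}$$

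where $f$ is closed, proper and convex, with a real valued conjugate. Let $E$ be the matrix with row blocks $E_k$. The dual functional is $q(p)+\langle b,p\rangle$, where

$$q(p)=\min_x\{f(x)-\langle p,Ex\rangle\}.$$

Let $X(p)$ be the set of minimizers, which is nonempty, compact and convex.

**Exchange Property:** For every $p$ and all $x^1,\ldots,x^K\in X(p)$, there is an $x\in X(p)$ with $E_kx=E_kx^k$ for every $k$.

**Proposition 7** The following are equivalent:

(a) For every $b$, each coordinatewise maximum of the dual functional is a maximum.

(b) The Exchange property holds.

(c) On every product of compact convex sets, $q-\varepsilon\|\cdot\|^2$ has a lift for every $\varepsilon>0$.

If these hold and $b$ is in the interior of $E(\mathrm{dom}f)$, then the dual values generated by the BCR algorithm under the Fair rule converge to the optimal value of (6.1).

Proof: The subdifferential of $-q$ at $p$ is $EX(p)$ [13, Theorems 23.5 and 23.9]. So $p$ is a coordinatewise maximum if and only if $b_k\in E_kX(p)$ for all $k$, and it is a maximum if and only if $b\in EX(p)$.

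Thus (a) and (b) both say that each set $EX(p)$ is the product of its block projections. This means that its support function $-q'(p;\cdot)$ is additive over the blocks. By Proposition 3, that is equivalent to (c).

If $b$ is in the interior of $E(\mathrm{dom}f)$, then there is no duality gap and the dual level sets are bounded. Apply Proposition 3 (b) on a box that contains the initial level set. Q.E.D.

In the programs of [14, §4], the constraint blocks share a variable $x_0$ with a strictly convex cost, and every other variable appears in only one block. All points of $X(p)$ then have the same $x_0$, so their remaining components can be exchanged. Propositions 3 and 7 reverse this reasoning. Once the dual functional is made strictly concave, the Exchange property always comes from a shared variable with a strictly convex cost, namely the measure $\lambda$ in formula (A.2) below.

## Appendix A

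This appendix contains the proofs of Lemmas 3 and 4.

**Proof of Lemma 3:** Let $\mathcal P$ be the set of probability measures on $P$, which is compact and metrizable in the weak topology. We first construct a continuous, strictly concave function $\Theta$ on $\mathcal P$ such that

$$0\le\Theta(\lambda)\le\int\Gamma(u,p)\,d\lambda(p),\qquad\forall\,u\in P,\ \lambda\in\mathcal P.\tag{A.1}$$

For $s,t\ge0$, let $H(s,t)=\log(1+st/(s+t))$, with $H(0,0)=0$. This function is continuous and concave, and $0\le H(s,t)\le\min\{s,t\}$. Moreover, $H$ is not affine on any nondegenerate segment whose midpoint has $s,t>0$. Otherwise the strict concavity of the logarithm would make $st/(s+t)$ a positive constant on the segment, whereas a curve $1/s+1/t=\text{constant}$ contains no segment.

A *tent* is a function $\max\{0,\,1-\|p-z\|/\rho\}$, with $z$ and $\rho>0$ rational, that does not vanish identically on $P$. Let $(\alpha_j,\beta_j)$, $j\ge1$, enumerate the pairs of tents whose supports in $P$ are disjoint. Let $2d_j>0$ be the distance between these two supports, and put

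$$\gamma_j=\min\{\Gamma(u,p)\mid u,p\in P,\ \|u-p\|\ge d_j\}>0.$$

Every $u$ is at distance at least $d_j$ from one of the two supports. Hence

$$\int\Gamma(u,p)\,d\lambda(p)\ge\gamma_j\min\Big\{\int\alpha_j\,d\lambda,\ \int\beta_j\,d\lambda\Big\}.$$

The $\gamma_j$ are bounded, so the function

$$\Theta(\lambda)=\sum_j2^{-j}\gamma_j\,H\Big(\int\alpha_j\,d\lambda,\ \int\beta_j\,d\lambda\Big)$$

is continuous and concave, and it satisfies (A.1).

To see that $\Theta$ is strictly concave, let $\lambda\ne\lambda'$. The support of $\lambda+\lambda'$ contains two distinct points. There are tents $\alpha$ of arbitrarily small radius with $\int\alpha\,d\lambda\ne\int\alpha\,d\lambda'$, since otherwise the convolutions of $\lambda-\lambda'$ with an approximate identity would vanish. For a small enough radius, the support of $\alpha$ misses one of the two points. Take a tent $\beta$ that is positive at this point and whose support is disjoint from that of $\alpha$. The term of $\Theta$ corresponding to $(\alpha,\beta)$ is not affine on $[\lambda,\lambda']$. Since all the terms are concave, neither is $\Theta$.

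Now define

$$\phi(y)=\min_{\lambda\in\mathcal P}\Big\{\int\ell_p(y)\,d\lambda(p)-\Theta(\lambda)\Big\}.\tag{A.2}$$

This function is concave, and the choice $\lambda=\delta_p$ shows that $\phi\le\ell_p$. By (A.1), $\phi(\iota(u))\ge\Phi(u)$. Since $\ell_u(\iota(u))=\Phi(u)$, equality holds.

The expression in braces is jointly continuous in $(y,\lambda)$ and strictly convex in $\lambda$. Its minimizer $\lambda_y$ is therefore unique, and it depends continuously on $y$ by the maximum theorem [3]. The functional $G(y)=\int a(p)\,d\lambda_y(p)$ is a supergradient of $\phi$ at $y$. It is norm continuous in $y$, because $a$ is a uniform limit of finite sums $\sum_i\chi_i(p)a_i$ with continuous scalar functions $\chi_i$. Finally,

$$\langle G(y'),y'-y\rangle\le\phi(y')-\phi(y)\le\langle G(y),y'-y\rangle,$$

so $G$ is the Fréchet derivative of $\phi$. Q.E.D.

**Proof of Lemma 4:** We use the following fact twice. Suppose that a continuous function on a convex set is concave and continuously differentiable on each polytope of a finite subdivision, and that its normal derivative does not jump upward across any facet. Then the function is concave. [This is clear along segments that cross facets transversally and avoid faces of lower dimension. Other segments are limits of these.]

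The Hessian of $\Phi$ on each full dimensional piece is negative definite. By this fact, $\Phi+2\varepsilon\|\cdot\|^2$ is concave for some $\varepsilon>0$. So $\Psi=\Phi+\varepsilon\|\cdot\|^2$ is strictly concave.

For a function $g$ that is continuous on $P$ and continuously differentiable on each cell, let

$$T_pg(u)=g(p)+g'(p;u-p).$$

This function is affine on each region into which $P$ is cut by the block hyperplanes through $p$. Hence $T_pg\in\mathcal L$. Define

$$M(p)=\{m\in\mathcal L\mid\Psi\le m\le T_p\Psi\text{ on }P\}.$$

This set is compact and convex, and it contains $T_p\Psi$.

We show that $M$ is lower semicontinuous. Fix $p\in P$, $m\in M(p)$ and $\eta\in(0,1)$. The two bounds on $m$ determine its value and its directional derivatives at $p$. Since $m$ is piecewise affine, $m=T_p\Psi$ near $p$. Let

$$R=\Psi-(1-\eta)T_p\Psi.$$

This function is concave on each cell. Across a facet through $p$, the normal derivative of $\Psi$ drops by a continuous amount $J(\cdot)\ge0$. That of $R$ drops by $J(\cdot)-(1-\eta)J(p)$, which is nonnegative near $p$. Hence there is a convex, relatively open neighborhood $U$ of $p$ in $P$ on which $R$ is concave and $m=T_p\Psi$.

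For $p'\in U$, let

$$m'=(1-\eta)m+T_{p'}R\ \in\mathcal L.$$

Since $T_p\Psi$ is concave, $m\le T_p\Psi\le T_{p'}T_p\Psi$, and this gives $m'\le T_{p'}\Psi$. On $U$ we have $T_{p'}R\ge R$, so $m'\ge\Psi$ there.

To treat the rest of $P$, note that $\Psi-T_p\Psi$ has value zero and gradient zero at $p$, on every cell containing $p$. Hence $T_{p'}(\Psi-T_p\Psi)\to0$ uniformly as $p'\to p$, and

$$m'=(1-\eta)m+\eta\,T_{p'}T_p\Psi+o(1)\ \ge\ \Psi+\eta(T_p\Psi-\Psi)+o(1).\tag{A.3}$$

By strict concavity, $T_p\Psi-\Psi$ is bounded away from zero outside $U$. So $m'\in M(p')$ for all $p'$ sufficiently near $p$. The equality in (A.3) also gives $\max_P|m'-m|\le C\eta+o(1)$, with $C$ independent of $\eta$. Since $\eta$ is arbitrary, $M$ is lower semicontinuous.

By Michael's theorem [10], a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. Let $p\mapsto\tilde m_p$ be such a selection of $M$. Then

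$$m_p(u)=\tilde m_p(u)-\varepsilon\big(2\langle p,u\rangle-\|p\|^2\big)$$

has the required properties. Q.E.D.
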